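# Optimal Spectral PAC-Bayes Bounds Through Betting on Baskets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coin-betting PAC-Bayes bound of Jang, Jun, Kuzborskij, and Orabona bets on each hypothesis separately, so it cannot see whether the errors of different hypotheses cancel. We ask how much can be gained by betting on several hypotheses at once. The variance that governs their confidence interval is the trace of a matrix computed from the sample and the posterior. We show that it can be replaced by a *truncated* trace, with a truncation level set by the sample variance of the posterior-averaged loss. The resulting bounds are empirical and time-uniform. They are never of larger order than the PAC-Bayes empirical Bernstein inequality, and they can be of order $\tilde O(1/n)$ even when every hypothesis has maximal variance. We prove matching lower bounds for every spectrum. These show that the optimal rates under the KL divergence and under the Rényi divergences of order above one can differ by a power of $n$.

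## 1. Introduction

Let $S=(X_1,\dots,X_n)$ be an i.i.d. sample from a distribution $P_X$, and let $f:\Theta\times\mathcal X\to[0,1]$ be a fixed measurable loss. Write $\mu_\theta$ and $\hat\mu_\theta$ for the true and empirical means of $f(\theta,\cdot)$. A learner starts from a prior $P_0$ on $\Theta$, looks at $S$, and chooses a posterior $P_n$. A PAC-Bayes bound controls the gap
$$\Delta=\int(\mu_\theta-\hat\mu_\theta)\,dP_n(\theta).$$

Jang et al. (2023) assign to each $\theta$ a gambler who bets on the coin $f(\theta,X_i)-\mu_\theta$. They bound the gamblers' average optimal log-wealth, and obtain a confidence interval by optimizing over all mean functions $\theta\mapsto\mu_\theta$ that respect this bound. The interval implies the inequalities of McAllester (1998) and Maurer (2004), and the empirical Bernstein inequality of Tolstikhin and Seldin (2013),
$$|\Delta|\lesssim\sqrt{\epsilon\hat V}+\epsilon,\qquad \epsilon=\frac{\mathsf{KL}(P_n\|P_0)+\ln(n/\delta)}{n}.\tag{1}$$
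Here $\hat V$ is the posterior average of the sample variances.

The interval does not change if the $n$ losses of each hypothesis are shuffled separately. Yet all the means come from one distribution, and the sample shows how the losses move together. *How much narrower can the interval be if a gambler may hedge one coin against another?*

For a posterior chosen before seeing the data, the relevant quantity is the sample variance $\hat v$ of the averaged loss. It can be zero while $\hat V=1/4$. For a data-dependent posterior the answer lies between $\hat v$ and $\hat V$, and we determine it.

**Our contributions: a truncated trace.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the posterior second-moment matrix of the centered loss vectors, so that $\hat V=\sum_j\sigma_j$. We show that $\hat V$ in (1) can be replaced by
$$T(r)=\sum_j\min\{\sigma_j,r\},\qquad\text{where}\quad\begin{cases}r\,T(r)=\hat v&\text{for the KL divergence},\\ r=\hat v&\text{for a Rényi divergence of order above one}.\end{cases}$$
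In both cases $r$ is raised to $\epsilon$ if it falls below $\epsilon$. These rates are minimax optimal for every spectrum. The upper and lower bounds match up to constants when $\hat v\ge\epsilon\ln(e+1/\epsilon)$, and up to logarithmic factors for all $\hat v\ge0$. We assume nothing about the class $\Theta$ or about the behavior of the losses outside the sample.

**Organization of the paper.** Sections 2 and 3 cover earlier work and notation. Section 4 illustrates hedging with two hypotheses. Section 5 states the results and proves the principal upper bounds, and Section 6 gives examples. The other proofs, including the lower bounds, are in Appendix A.

## 2. Related Work

**Concentration from coin-betting.** We build on Jang et al. (2023), who in turn use the regret bound of Orabona and Jun (2024). Kuzborskij et al. (2024) improve the divergence in this approach, but keep one coin per hypothesis and the variance $\hat V$. Joint bets on a fixed finite set of coordinates are studied by Ryu and Wornell (2024) and by Arnold et al. (2026), who quantify the gain from hedging. In our problem the coordinates are selected from an arbitrary class after seeing the data, and each one has to be paid for.

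**PAC-Bayes.** Mhammedi et al. (2019) and Wu and Seldin (2022) reduce the variance by subtracting the loss of a reference predictor. Their variance terms remain averages over single hypotheses. Applying PAC-Bayes to independent tuples of hypotheses is a standard way to analyze majority votes (Lacasse et al., 2006; Masegosa et al., 2020). Our tuples are dependent, and our target is the Gibbs risk itself. Rényi divergences appear in PAC-Bayes bounds in Bégin et al. (2016).

**Sampling from an ensemble.** Replacing an ensemble by a random sub-ensemble is Maurey's method, used for margin bounds by Schapire et al. (1998). Koltchinskii and Panchenko (2005) refine those bounds using sparsity and clustering of the base classifiers, and theirs is the earlier work closest in spirit to ours. Grønlund et al. (2019) sparsify ensembles by discrepancy minimization.

Our sampler combines the balanced sampling of Deville and Tillé (2004) with the sub-isotropic rounding of Bansal and Garg (2017) and Bansal (2019). Balancing the leading eigendirections is familiar from kernel quadrature (Hayakawa et al., 2022). A truncated trace also describes the local complexity of a fixed kernel class (Mendelson, 2002). Here the spectrum belongs to the data-dependent posterior, and it does not restrict the class.

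## 3. Definitions

Throughout, $n\ge3$, and $\lesssim$ hides only universal constants unless we say otherwise. Let $(z)_+=\max\{z,0\}$ and $\operatorname{clip}(z)=\min\{(z)_+,1\}$. For a function $h$ on $\mathcal X$, write $P_Xh$ and $P_Sh$ for its true and empirical means. The symbols $\mathbf E$, $\mathbf P$ and $\mathbf{Var}$ refer to auxiliary randomness, with $S$ and $P_n$ held fixed.

The averaged loss is $\bar f=\int f(\theta,\cdot)\,dP_n$. With $\hat\mu=P_S\bar f$, we have $\Delta=P_X\bar f-\hat\mu$. Define
$$u_\theta=\frac1{\sqrt n}\big(f(\theta,X_i)-\hat\mu_\theta\big)_{i\le n}\in\mathbb R^n,\qquad \hat\Sigma=\int u_\theta u_\theta^\top\,dP_n(\theta),$$
and let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $\hat\Sigma$. Then
$$\hat V=\sum_j\sigma_j\le\tfrac14,\qquad \hat v=P_S(\bar f-\hat\mu)^2=\Big\|\int u_\theta\,dP_n\Big\|^2 .$$
For a nonnegative sequence $s$, put $T_s(r)=\sum_j\min\{s_j,r\}$, and abbreviate $T=T_\sigma$. Note that $T_s(cr)\le cT_s(r)$ for $c\ge1$.

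Let $D_1=\mathsf{KL}(P_n\|P_0)$ and, for $\alpha>1$, let $D_\alpha=\frac1{\alpha-1}\ln\int(dP_n/dP_0)^{\alpha-1}dP_n$. Set
$$\epsilon_1=\frac{D_1+\ln\frac n\delta}{n},\qquad \epsilon_\alpha=\frac{D_\alpha+\frac{\alpha}{\alpha-1}\ln n+\ln\frac1\delta}{n},\qquad \phi(\epsilon)=\epsilon\ln\Big(e+\frac1\epsilon\Big).$$
Thus $\epsilon_\alpha\ge\epsilon_1\ge1/n$. We write $\epsilon_\alpha(R)$ when a distribution $R$ takes the place of $P_n$.

## 4. Warm-up: From Coins To Baskets

The optimal log-wealth against a candidate mean $\nu$ is
$$\psi_n^\star(\theta,\nu)=\max_{\lambda\in[-\frac1{1-\nu},\frac1\nu]}\ \sum_{i=1}^n\ln\big(1+\lambda(f(\theta,X_i)-\nu)\big).$$

**Theorem 1 (Jang et al., 2023).** *For any parameter space, loss with values in $[0,1]$, and prior, with probability at least $1-\delta$, for all $n$ and all $P_n$,*
$$\frac1n\int\psi_n^\star(\theta,\mu_\theta)\,dP_n\le\kappa:=\frac1n\Big(D_1+\ln\frac{\sqrt\pi\,\Gamma(n+1)}{\delta\,\Gamma(n+\frac12)}\Big).$$

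Note that $\kappa\asymp\epsilon_1$. The upper endpoint $M_U$ of their interval is the supremum of $\int\nu_\theta\,dP_n$ over functions $\nu$ with $\int\psi_n^\star(\theta,\nu_\theta)\,dP_n\le n\kappa$. The next proposition, proved in Appendix A.1, shows that solving this problem exactly does not improve the order of (1) when $\hat V\ge\kappa$.

**Proposition 2.** $\ \min\{\sqrt{\kappa\hat V},\hat V/2\}\le M_U-\hat\mu\le4\sqrt{\kappa\hat V}+4\kappa$. *The same bounds hold for the distance from $\hat\mu$ to the lower endpoint.*

**Two complementary hypotheses.** Take a uniform prior on $M$ hypotheses with binary losses, where $n^2\le M\le e^n$ and $n$ is even. Suppose that $\theta$ and $\theta'$ err on complementary halves of the sample, and let $P_n$ be uniform on these two. By Proposition 2, the interval has width at least of order $\sqrt{\ln M/n}$.

No certificate based only on the prior, the posterior and the two individual empirical distributions can do better. Indeed, suppose the $M$ losses are independent with mean $\frac12+\frac14\sqrt{\ln M/n}$. Each has empirical mean exactly $\frac12$ with probability at least $(2M)^{-1/2}$, so with high probability two of them do.

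Now apply Theorem 1 and Proposition 2 on $\Theta^2$, with the loss $(f(\theta,\cdot)+f(\theta',\cdot))/2$. For our complementary pair this loss is constant on the sample. Hence $|\Delta|\lesssim\ln(M/\delta)/n$.

**General posteriors.** Independent draws do not reproduce this gain. An average of $k$ draws from $P_n$ has expected sample variance $\hat v+(\hat V-\hat v)/k$ and divergence $kD_1$, so the product of the two is at least $\hat VD_1$. The draws must be chosen to cancel each other.

A *basket* of size $m$ is a random function $g=b_0+\sum_{j=1}^mb_jf(\theta_j,\cdot)$. Both the parameters and the coefficients may be random, and their law may depend on $S$. If $Q$ is the law of $(\theta_1,\dots,\theta_m)$, define
$$\operatorname{cost}(g)=\frac{\mathsf{KL}(Q\|P_0^m)+m\ln(n/\delta)}{n}.$$
The cost does not depend on the coefficients, and costs add when independent baskets are combined.

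**Lemma 3 (Betting on baskets).** *With probability at least $1-\delta$, the following holds for all $n$, all baskets $g$ with $|b_j|\le10n$, and all $c\in\mathbb R$. If $F=\operatorname{clip}(g)$ or $F=\operatorname{clip}(g^2)$, then*
$$|\mathbf E(P_X-P_S)F|\lesssim\sqrt{\operatorname{cost}(g)\,\mathbf EP_S(F-c)^2}+\operatorname{cost}(g),\tag{2}$$
$$\mathbf EP_XF\lesssim\mathbf EP_SF+\operatorname{cost}(g).\tag{3}$$
*On the same event, (1) holds for all $P_n$.*

*Proof.* Enlarge the parameter to consist of $n$, $m$, the choice between the two forms of $F$, coefficients in the grid $n^{-2}\mathbb Z\cap[-10n,10n]$, and $\theta_1,\dots,\theta_m$. Its loss is the corresponding $F$. Give $n$ and $m$ prior masses proportional to $n^{-2}$ and $m^{-2}$, make the form and the coefficients uniform, and draw the $\theta_j$ from $P_0^m$. Apply Theorem 1 and Proposition 2 in this space.

We may assume $m\le n$, since otherwise the cost exceeds one. Rounding the coefficients to the grid then changes $F$ by at most $4/n$. The rounded basket is a posterior with divergence at most $\mathsf{KL}(Q\|P_0^m)+O(m\ln n)$. Since the sample variance of $F$ is at most $P_S(F-c)^2$, we get (2). Taking $c=0$ and using $F^2\le F$ gives (3). Taking $F=f(\theta_1,\cdot)$ with $\theta_1\sim P_n$, and keeping the sample variance, gives (1). ∎

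## 5. Main Results

**Theorem 4.** *Fix $P_0$ and $\delta\in(0,1]$, and write $\bar v_\alpha=\hat v+\phi(\epsilon_\alpha)$. With probability at least $1-\delta$, for all $n\ge3$, all posteriors $P_n$, and all $\alpha>1$,*
$$\text{(a)}\qquad|\Delta|\lesssim\sqrt{\epsilon_\alpha\,T(\bar v_\alpha)}+\epsilon_\alpha,$$
$$\text{(b)}\qquad|\Delta|\lesssim\inf_{r>0}\sqrt{\epsilon_1\big(T(r)+\bar v_1/r\big)}+\epsilon_1,$$
$$\text{(c)}\qquad|\Delta|\lesssim(\ln n)^2\inf_{r\ge\epsilon_1}\sqrt{\epsilon_1\big(T(r)+\hat v/r\big)}+\epsilon_1 .$$

Letting $r\to\infty$ in (b) recovers (1). Part (c) is useful when $\hat v$ is smaller than $\epsilon_1$. For a Gaussian prior and posterior with a common covariance we have $D_2=2D_1$, so (a) holds with the KL divergence as well. For a finitely supported posterior, all three bounds can be read off one singular value decomposition of the centered, weighted loss matrix. The baskets appear only in the proof.

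**Optimality.** Fix $a>0$, $v\ge0$, and $s_1\ge\dots\ge s_n\ge0$ with $0<\sum_js_j\le1/4$. For $\alpha\ge1$, let $\mathcal G_\alpha(a,v,s)$ be the infimum of the numbers $B$ with the following property. For every $(P_X,f,P_0)$, with probability at least $1-\delta$, every posterior satisfying
$$D_\alpha\le a,\qquad \hat v\le v,\qquad \sigma_j\le s_j\ \text{ for all }j\tag{4}$$
has $|\Delta|\le B$. Any valid PAC-Bayes bound that is a nondecreasing function of $(D_\alpha,\hat v,\sigma)$ is at least $\mathcal G_\alpha$.

**Theorem 5.** *Let $n$ exceed a universal constant, and let $2\ln n\le a\le n$, $e^{-a}\le\delta\le\frac12$, and $\epsilon=a/n$. Let $r_1\ge0$ solve $r\,T_s(r)=v$, and let $r_\alpha=v$ for $\alpha>1$. If $v\ge\phi(\epsilon)$, then for every $\alpha\ge1$,*
$$\mathcal G_\alpha(a,v,s)\asymp\sqrt{\epsilon\,T_s\big(\max\{r_\alpha,\epsilon\}\big)}+\epsilon,$$
*with constants depending only on $\alpha$. If $0\le v<\phi(\epsilon)$, both inequalities hold up to a further factor $(\ln n)^{5/2}$.*

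The proof is in Appendix A.4. The divergences behave differently because KL only measures average complexity. It allows a part of the posterior of mass $p$ to have complexity $a/p$. This part can overfit heavily while contributing only order $p^2$ to $\hat v$.

### 5.1 How to build a hedged basket

The first tool is a version of the sub-isotropic rounding of Bansal (2019). We prove the form we need in Appendix A.2.

**Lemma 6.** *Let $d\in[n]$, let $\mathcal L\subseteq\mathbb R^n$ be a subspace containing $\mathbf 1$, and let $w^0=\mathbf 1/n$. There is a random $w\in[0,1/d]^n$ such that $w-w^0\perp\mathcal L$, fewer than $2\dim\mathcal L$ coordinates of $w$ lie in $(0,1/d)$, and*
$$\mathbf Ew=w^0,\qquad \operatorname{Cov}(w)\preceq\frac2{dn}I,\qquad \mathbf Ee^{\eta\langle y,w-w^0\rangle}\le e^{\eta^2/d}\quad\text{for }y\in[0,1]^n,\ |\eta|\le \frac d4.$$

Fix $d\in[n]$. Let $\Pi$ be the orthogonal projection onto the span of $\mathbf 1$ and the top $d$ eigenvectors of $\hat\Sigma$. For a distribution $R$ on $\Theta$, put
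$$\bar f_R=\int f(\theta,\cdot)\,dR,\qquad \tau(R)=\int\|(I-\Pi)u_\theta\|^2dR.$$
Then $\tau(P_n)\le\tau_d:=\sum_{j>d}\sigma_j$.

**Lemma 7 (Balanced basket).** *For every $R$ there is a basket $h$, a convex combination of losses, such that*

1. $\mathbf Ee^{\eta(h(x)-\bar f_R(x))}\le e^{9\eta^2/(8d)}$ *for all $x\in\mathcal X$ and $|\eta|\le d/4$;*
2. $\mathbf EP_S(h-\bar f_R)^2\le2\tau(R)/d+1/n$;
3. $\operatorname{cost}(h)\lesssim d\,\epsilon_\alpha(R)$ *for all $\alpha>1$.*

*Proof.* Draw $\theta_1,\dots,\theta_n$ independently from $R$, and let $y_j=n^{-1/2}(f(\theta_j,X_i))_{i\le n}$. Let $\mathcal L$ be spanned by $\mathbf 1$ and the rows of the matrix with columns $\Pi y_j$, so that $\dim\mathcal L\le d+2$. Take $w$ from Lemma 6, and set $h=\sum_jw_jf(\theta_j,\cdot)$. The weights sum to one, so at most $d+(2d+3)\le6d$ of them are nonzero.

Item 1 follows from Lemma 6, applied conditionally on the draws, and Hoeffding's lemma for the draws.

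For item 2, the constraint $w-w^0\perp\mathcal L$ gives
$$\sum_j\big(w_j-\tfrac1n\big)y_j=\sum_j\big(w_j-\tfrac1n\big)(I-\Pi)u_{\theta_j}.$$
This vector has conditional mean zero, and its mean squared norm is at most $2\tau(R)/d$. The plain average of the $y_j$ contributes at most $1/n$.

For item 3, retain $m=\min\{6d,n\}$ indices that include the support of $w$. There are at most $n^m$ choices, so the law $Q$ of the retained tuple satisfies $Q\le n^mR^m$. Hence $\mathsf{KL}(Q\|R^m)\le m\ln n$. With $\ell=\ln(dR/dP_0)$, the Donsker–Varadhan inequality gives
$$(\alpha-1)\,\mathbf E_Q\sum_j\ell(\theta_j)\le\mathsf{KL}(Q\|R^m)+m(\alpha-1)D_\alpha(R\|P_0).$$
Therefore
$$\mathsf{KL}(Q\|P_0^m)=\mathsf{KL}(Q\|R^m)+\mathbf E_Q\sum_j\ell(\theta_j)\le m\Big(D_\alpha(R\|P_0)+\frac\alpha{\alpha-1}\ln n\Big).\qquad∎$$

Call a basket $g$ *$k$-faithful* if $b_0=0$, all $b_j\in[0,1]$, $0\le g\le2$, and
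$$\mathbf Ee^{\eta(g(x)-\bar f(x))}\le e^{2\eta^2/k}\quad\text{for all }x\text{ and }|\eta|\le k/4.$$
Such a basket satisfies $\mathbf Eg=\bar f$. Taking $\eta=\pm kt/8$ when $t\le2$ shows that
$$\mathbf P\{|g(x)-\bar f(x)|>t\}\le2e^{-kt^2/16}\qquad\text{for all }t>0.\tag{5}$$

Lemma 7 with $R=P_n$ gives a $d$-faithful basket. To pay only for the KL divergence, we first sort the hypotheses by complexity.

**Lemma 8 (Stratified basket).** *For every $k\in[n]$ there is a $k$-faithful basket $g_k$ with*
$$\operatorname{cost}(g_k)\lesssim k\epsilon_1,\qquad \mathbf EP_S(g_k-\bar f)^2\lesssim\frac{\tau_d}k+\frac d{k^2}.$$

*Proof.* Let $\ell=\ln(dP_n/dP_0)$. Split $\Theta$ into the layers $\Theta_0=\{\ell\le n\epsilon_1\}$ and $\Theta_l=\{2^{l-1}n\epsilon_1<\ell\le2^ln\epsilon_1\}$ for $l\ge1$. Put $p_l=P_n(\Theta_l)$. Since $\int(\ell)_+dP_n\le D_1+1/e\le n\epsilon_1$, we have $\sum_l2^lp_l\le3$.

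Call a layer *heavy* if $2^l\le k/d$ and $p_l\ge n^{-2}$, and *light* otherwise. The light layers have total mass at most $3d/k+(1+\log_2n)/n^2\le4d/k$.

For heavy $l$, let $R_l=P_n(\cdot\mid\Theta_l)$. Its log-density with respect to $P_0$ is at most $2^ln\epsilon_1+2\ln n$. Its balanced basket $h_l$ therefore has cost $\lesssim d2^l\epsilon_1$. Take $m_l=\lceil kp_l/d\rceil$ copies $h_{l,i}$ of $h_l$, and $\theta_1,\dots,\theta_k\sim P_n$, all independent. Set
$$g_k=\sum_{l\text{ heavy}}\frac{p_l}{m_l}\sum_{i=1}^{m_l}h_{l,i}+\frac1k\sum_{j=1}^k\mathbb 1\{\theta_j\text{ is in a light layer}\}f(\theta_j,\cdot).$$
Its cost is $\lesssim\sum_{l\text{ heavy}}(kp_l+d)2^l\epsilon_1+k\epsilon_1\lesssim k\epsilon_1$.

Write $g_k-\bar f=A_k+B_k$, where $A_k$ and $B_k$ are the centered versions of the two sums. The weights of the copies are at most $d/k$ and add up to at most one. For $|\eta|\le k/4$, item 1 of Lemma 7 thus gives $\mathbf Ee^{\eta A_k}\le e^{9\eta^2/(8k)}$. Hoeffding's lemma gives $\mathbf Ee^{\eta B_k}\le e^{\eta^2/(8k)}$, so $g_k$ is $k$-faithful. Finally, at every $x$,
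$$\mathbf EA_k^2\le\frac dk\sum_{l\text{ heavy}}p_l\,\mathbf{Var}\,h_l,\qquad \mathbf EB_k^2\le\frac{4d}{k^2}.\tag{6}$$
Now use item 2 of Lemma 7 and $\sum_{l\text{ heavy}}p_l\,\tau(R_l)\le\tau_d$. ∎

### 5.2 Proof of Theorem 4

We work on the event of Lemma 3. We prove (a) and (b) here, and (c) in Appendix A.3.

Applying (2) directly to a basket of cost $k\epsilon$ would leave an additive term $k\epsilon$, which is too large. We reduce it by clipping the basket to a short interval around $\hat\mu$.

**Lemma 9 (Clipping).** *Let $g$ be $k$-faithful, with $\operatorname{cost}(g)\lesssim k\epsilon$ and $\hat v+\mathbf EP_S(g-\bar f)^2\lesssim W/k$. For every $t\ge1/n$,*
$$|\Delta|\lesssim\sqrt{\epsilon W}+tk\epsilon+(P_X+P_S)\Big[(|\bar f-\hat\mu|-t)_++\mathbf E(|g-\bar f|-t)_+\Big].$$

*Proof.* Let $\tilde g$ be the projection of $g-\hat\mu$ onto $[-2t,2t]$. Since $\mathbf Eg=\bar f$,
$$\mathbf EP_S\tilde g^2\le\mathbf EP_S(g-\hat\mu)^2=\hat v+\mathbf EP_S(g-\bar f)^2\lesssim W/k.$$
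Apply (2) to $F=\frac12+\frac{\tilde g}{4t}=\operatorname{clip}(\frac12+\frac{g-\hat\mu}{4t})$ with $c=\frac12$. This gives $|\mathbf E(P_X-P_S)\tilde g|\lesssim\sqrt{\epsilon W}+tk\epsilon$. Moreover, $|\bar f-\hat\mu-\mathbf E\tilde g|\le\mathbf E(|g-\hat\mu|-2t)_+$ pointwise, and this is at most the expression in brackets. ∎

To bound the clipped part, we transfer Chebyshev's inequality from the sample to the population. The argument follows Schapire et al. (1998).

**Lemma 10.** *Let $\epsilon\ge\epsilon_1$ and $\bar v=\hat v+\phi(\epsilon)$. Then $P_X\{|\bar f-\hat\mu|>z\}\lesssim\bar v/z^2$ for all $z>0$.*

*Proof.* We may assume $\sqrt{\bar v}\le z\le1$. Let $h$ average the losses of $m=\lceil8\ln(e+1/\epsilon)/z^2\rceil$ independent draws from $P_n$. Its cost is $m\epsilon_1\lesssim\bar v/z^2$. By Hoeffding's inequality, each of the events $\pm(h(x)-\bar f(x))>z/4$ has probability at most $\min\{\epsilon,\frac12\}$.

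Let $F=\operatorname{clip}(4(h-\hat\mu)/z-2)$. Then $\mathbf EF\ge\frac12$ wherever $\bar f-\hat\mu>z$, and $\mathbf EF\le\epsilon$ wherever $\bar f-\hat\mu\le z/4$. By (3) and Chebyshev's inequality on the sample,
$$P_X\{\bar f-\hat\mu>z\}\le2\,\mathbf EP_XF\lesssim\frac{\hat v}{z^2}+\epsilon+\frac{\bar v}{z^2}\lesssim\frac{\bar v}{z^2}.$$
The lower tail is symmetric. ∎

We now choose the baskets.

*For (a),* let $\epsilon=\epsilon_\alpha$, $\bar v=\bar v_\alpha$, and $d=\#\{j:\sigma_j>\bar v\}$. If $d=0$, then $T(\bar v)=\hat V$ and (1) suffices. Otherwise take $k=d$, the basket of Lemma 7 for $R=P_n$, and $W=T(\bar v)=d\bar v+\tau_d$.

*For (b),* let $\epsilon=\epsilon_1$ and $\bar v=\bar v_1$, and fix $r$. If $r<\bar v$ or $r\ge\sigma_1$, then $\hat V\le T(r)+\bar v/r$ and (1) suffices. Otherwise take
$$d=\#\{j:\sigma_j>r\}\ge1,\qquad k=\lceil1/r\rceil\le\min\{n,2/r\},\tag{7}$$
so that $\tau_d+d/k\le T(r)$. Use the basket of Lemma 8 and $W=T(r)+2\bar v/r$.

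In both cases the hypotheses of Lemma 9 hold, and $W\ge k\bar v$. Choose $t=4\sqrt{W/\epsilon}/k$, so that $tk\epsilon=4\sqrt{\epsilon W}$. We have $kt^2/16\ge\bar v/\epsilon\ge\ln(e+1/\epsilon)$. Hence $t\ge1/n$, and (5) gives $\mathbf E(|g-\bar f|-t)_+\le4\epsilon$ at every $x$. Integrating Lemma 10 and the sample Chebyshev inequality over $z\ge t$ gives
$$(P_X+P_S)(|\bar f-\hat\mu|-t)_+\lesssim\frac{\bar v}t\le\frac W{kt}\le\sqrt{\epsilon W}.$$
Lemma 9 now yields $|\Delta|\lesssim\sqrt{\epsilon W}+\epsilon$. ∎

## 6. Examples

The table evaluates Theorem 5, up to logarithmic factors, for two spectra whose trace is of constant order. Every entry is understood to be capped at $\sqrt\epsilon$.

| Spectrum | Interval of Jang et al. | Optimal under KL | Optimal under Rényi |
|---|---|---|---|
| $d$ equal nonzero eigenvalues | $\sqrt\epsilon$ | $\sqrt\epsilon\,(d\hat v)^{1/4}+\sqrt d\,\epsilon$ | $\sqrt{\epsilon d\hat v}+\sqrt d\,\epsilon$ |
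| $\sigma_j\asymp j^{-2}$ | $\sqrt\epsilon$ | $\sqrt\epsilon\,\hat v^{1/6}+\epsilon^{3/4}$ | $\sqrt\epsilon\,\hat v^{1/4}+\epsilon^{3/4}$ |

When $d$ is constant and $\hat v$ and $\epsilon$ are about $1/n$, the first row reads $n^{-1/2}$, $n^{-3/4}$, $n^{-1}$. When $d\ge1/\epsilon$, no improvement beyond logarithmic factors is possible, even if $\hat v=0$.

A natural setting with $\hat v\ll\hat V$ is an ensemble of weak binary classifiers. There $\hat V=\int\hat\mu_\theta(1-\hat\mu_\theta)\,dP_n$ is of constant order, while $\hat v$ is one quarter of the sample variance of the voting margins.

For instance, suppose the posterior is uniform on $n$ classifiers whose error sets are the rotations of one arc, in some cyclic ordering of the sample. Then $\hat v=0$, and $\hat\Sigma$ is circulant with $\sigma_j\lesssim j^{-2}$. Theorem 4 certifies a gap of order $\epsilon^{3/4}$ up to logarithms, although the ordering may have been found after seeing the data.

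## 7. Conclusions, limitations, and future work

Betting on baskets replaces the trace in the PAC-Bayes empirical Bernstein inequality by a truncated trace. Theorem 5 shows that this is the best possible use of the divergence, the variance $\hat v$, and the spectrum.

Our improvement concerns rates. We have not optimized constants or run experiments, and the interval of Jang et al. may well be narrower on small samples. A polylogarithmic gap remains when $\hat v<\phi(\epsilon)$. Optimality is also relative to the statistics in (4), so other features of a particular loss matrix may allow further gains. A useful next step would be to optimize the law of the basket numerically inside the exact log-wealth constraint.

## Appendix A. Remaining proofs

### A.1 Proof of Proposition 2

Both parts use $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$.

For the upper bound, let $\nu$ be feasible and put $e_\theta=|\nu_\theta-\hat\mu_\theta|\le1$. A bet of size $\lambda\in(0,\frac12]$ in the favorable direction gives
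$$\tfrac1n\psi_n^\star(\theta,\nu_\theta)\ge\lambda e_\theta-\lambda^2(\|u_\theta\|^2+e_\theta^2)\ge\tfrac\lambda2e_\theta-\lambda^2\|u_\theta\|^2.$$
Thus $\int e_\theta\,dP_n\le2\lambda\hat V+2\kappa/\lambda$. Choose $\lambda=\eta:=\min\{\frac12,\sqrt{\kappa/\hat V}\}$.

For the lower bound, write $x_i=f(\theta,X_i)$ and $q_i=1+\eta(x_i-\hat\mu_\theta)$. Put
$$\nu_\theta=\frac1n\sum_iq_ix_i=\hat\mu_\theta+\eta\|u_\theta\|^2.$$
For every admissible $\lambda$, the numbers $q_i(1+\lambda(x_i-\nu_\theta))$ average to one. By Jensen's inequality,
$$\psi_n^\star(\theta,\nu_\theta)\le-\sum_i\ln q_i\le n\eta^2\|u_\theta\|^2.$$
So $\nu$ is feasible, and $M_U-\hat\mu\ge\eta\hat V$. Replacing $\eta$ by $-\eta$ handles the lower endpoint. ∎

### A.2 Proof of Lemma 6

**A covariance for one step.** Let $H\subseteq\mathbb R^m$ be a subspace of dimension at least $m/2$. We claim that some positive semidefinite $U$ of trace one, with range in $H$, satisfies $U\preceq2\operatorname{diag}U$.

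We have $\langle Z,2\operatorname{diag}U-U\rangle=\langle U,2\operatorname{diag}Z-Z\rangle$. By the minimax theorem and continuity, it therefore suffices to find, for each positive definite $Z$, a unit vector $y\in H$ with $y^\top(2\operatorname{diag}Z-Z)y\ge0$. The matrix $(\operatorname{diag}Z)^{-1/2}Z(\operatorname{diag}Z)^{-1/2}$ has trace $m$, so fewer than $m/2$ of its eigenvalues exceed 2. The quadratic form is thus nonnegative on a subspace of dimension greater than $m/2$, and this subspace meets $H$ nontrivially.

**The walk.** Start at $w=w^0$, and let $J=\{j:0<w_j<1/d\}$. While $|J|\ge2\dim\mathcal L$, apply the claim to $H=\mathbb R^J\cap\mathcal L^\perp$. Write $U=\sum_i\gamma_ie_ie_i^\top$ with orthonormal $e_i$. Add to $w$ the vector $\xi=\sum_i\pm\sqrt{\gamma_i}\,e_i$, with independent fair signs, after scaling $U$ by the largest factor for which every choice of signs stays in $[0,1/d]^n$. All these choices can be made measurably.

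Each step removes a coordinate from $J$ with probability at least $2^{-n}$, so the walk stops almost surely. It is a bounded martingale, and $w-w^0\perp\mathcal L$ throughout. Summing $U\preceq2\operatorname{diag}U$ over the steps gives $\operatorname{Cov}(w)\preceq2\operatorname{diag}\operatorname{Cov}(w)$. Since $\mathbf Ew_j^2\le\mathbf Ew_j/d=1/(dn)$, the covariance bound follows.

**The exponential moment.** Since $w-w^0\perp\mathbf 1$, we may shift $y$ into $[-\frac12,\frac12]^n$. One step changes $\eta\langle y,w\rangle-\eta^2\|w\|^2$ by $\langle z,\xi\rangle-\eta^2\operatorname{tr}U$, where $z=\eta y-2\eta^2w$. For $|\eta|\le d/4$ we have $|z_j|\le|\eta|$, and hence
$$\mathbf Ee^{\langle z,\xi\rangle}\le e^{z^\top Uz/2}\le e^{\eta^2\operatorname{tr}U}.$$
So $\exp(\eta\langle y,w\rangle-\eta^2\|w\|^2)$ is a bounded supermartingale. The claim follows from $0\le\|w\|^2\le1/d$. ∎

### A.3 Proof of Theorem 4(c)

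Write $\epsilon=\epsilon_1$. By (1) we may assume $\epsilon\le r<\sigma_1$. Define $d$ and $k$ by (7), and put
$$W=k\hat v+T(r)\ln^2n\ \ge\ \tau_d+d\epsilon\ln^2n.$$
It suffices to show $|\Delta|\lesssim\sqrt{\epsilon W}\ln n$. We use the baskets $g_K$ of Lemma 8 for all $K\in[k]$, with the same $d$.

**Step 1: the balance persists outside the sample.** Let $h,h'$ be independent copies of $h_l$ for a heavy layer, and let $\rho^2=C\ln n/d$ with $C$ large. By item 1 of Lemma 7, as in (5), $\mathbf P\{|h(x)-h'(x)|>\rho\}\le1/n$ for all $x$. For $F=\operatorname{clip}((h-h')^2/\rho^2)$ we therefore have
$$\rho^2\,\mathbf EF\le2\,\mathbf{Var}\,h_l\le\rho^2\,\mathbf EF+1/n.$$
Inequality (3) and Lemma 7 give
$$(P_X+P_S)\mathbf{Var}\,h_l\lesssim\frac{\tau(R_l)}d+2^l\epsilon\ln n.$$
By (6) and $\sum_l2^lp_l\le3$, it follows that $(P_X+P_S)\mathbf EA_K^2\lesssim W/K$.

Let $z_K=C'\sqrt{W/\epsilon}/K\ge C'\sqrt d\ln n/K$. The variable $B_K(x)$ averages $K$ independent centered terms, each bounded by one and of variance at most $4d/K$. For $C'$ large, Bernstein's inequality gives $\mathbf P\{|B_K(x)|>z_K/2\}\le1/n$. Also $(|A_K|-z_K/2)_+\le A_K^2/z_K$. Hence
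$$(P_X+P_S)\,\mathbf E(|g_K-\bar f|-z_K)_+\lesssim\frac W{Kz_K}+\frac1n\lesssim\sqrt{\epsilon W}.\tag{8}$$

**Step 2: the tail of the averaged loss.** By (8) and Markov's inequality, the event $|g_K-\bar f|>2z_K$ has probability $\lesssim K\epsilon$ under both $\mathbf P\otimes P_X$ and $\mathbf P\otimes P_S$. Since $\hat v\le W/k$, we also have $P_S\{|\bar f-\hat\mu|>z_K\}\le\hat v/z_K^2\le K\epsilon$. Apply (3) to $F=\operatorname{clip}(\pm(g_K-\hat\mu)/z_K-3)$ to get
$$(P_X+P_S)\{|\bar f-\hat\mu|>6z_K\}\lesssim K\epsilon\asymp\frac{\sqrt{\epsilon W}}{z_K}.$$
We have $z_1\ge1$ and $z_K\le2z_{K+1}$. Thus the tail at level $z$ is $\lesssim\sqrt{\epsilon W}/z$ for every $z\ge t:=6z_k\ge1/n$, and it vanishes for $z\ge1$. Integrating gives
$$(P_X+P_S)(|\bar f-\hat\mu|-t)_+\lesssim\sqrt{\epsilon W}\ln n.$$
Lemma 9 with $g=g_k$, together with (8), completes the proof. ∎

### A.4 Proof of Theorem 5

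Under (4) we have $\epsilon_\alpha\le C_\alpha\epsilon$ and $T\le T_s$. If $v\ge\phi(\epsilon)$, then $r_\alpha\ge\epsilon$, and the upper bounds follow from Theorem 4(a) and from 4(b) with $r=r_1$. If $v<\phi(\epsilon)$, use 4(a) with $\phi(\epsilon)\lesssim\epsilon\ln n$, and 4(c) with $r=3\max\{r_1,\epsilon\}$.

For the lower bounds we give three problems. In each, with probability greater than $\frac12$, some posterior satisfies (4) and has the stated gap.

**First problem: $\Delta\gtrsim\epsilon$.** Take a uniform prior on $\lfloor e^a\rfloor$ independent Bernoulli losses with mean $1-e^{-\epsilon/2}\ge\epsilon/3$. Each vanishes on the whole sample with probability $e^{-a/2}$, so with probability $1-o(1)$ one of them does. The point mass on it has $D_\alpha\le a$ and $\hat\Sigma=0$.

**Second problem: $\Delta\gtrsim\sqrt{\epsilon T_s(r_\alpha)}$.** Write $r=r_\alpha$ and $\Lambda=T_s(r)$. By the first problem we may assume $\Lambda\ge\epsilon$. Let $p=1$ if $\alpha>1$, and $p=\Lambda$ if $\alpha=1$. In both cases $pr=v$ and $\epsilon\le\Lambda\le p\le1$. Put
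$$p_j=\frac{p\min\{s_j,r\}}{\Lambda},\qquad \beta=\frac1{20}\sqrt{\frac\Lambda p},\qquad M=\lfloor e^{a/p}\rfloor.$$

Let $X$ be an array of independent fair signs $X(j,l)$, for $j\in[n]$ and $l\in[M]$. Hypothesis $(j,l)$ has loss $\frac12-\beta X(j,l)$ and prior mass $p_j/M$. One more hypothesis has constant loss and prior mass $1-p$.

Let $l_j$ be the first maximizer of $\sum_iX_i(j,l)$. Put $z_j=(X_i(j,l_j))_{i\le n}$, and let $\bar z_j$ be the mean of its entries. The posterior gives mass $p_j$ to $(j,l_j)$ and mass $1-p$ to the constant hypothesis. In both cases $D_\alpha=p\ln M\le a$.

*The gap.* By the Paley–Zygmund inequality, a sum of $m$ fair signs is at least $\sqrt m/2$ with probability at least $3/32$. Split the sample into $b=\lfloor a/(5p)\rfloor\in[n]$ blocks, each of size at least $n/(2b)$. A sum of $n$ signs is then at least $\sqrt{bn/8}$ with probability at least $(3/32)^b\ge e^{-a/(2p)}$. So, except with probability $n\exp(-Me^{-a/(2p)})=o(1)$, we have $\bar z_j\gtrsim\sqrt{\epsilon/p}$ for all $j$. It follows that
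$$\Delta=\beta\sum_jp_j\bar z_j\gtrsim\sqrt{\epsilon\Lambda}.$$

*The spectrum.* Condition on all the sums $\sum_iX_i(j,l)$. The $z_j$ are then independent, and each is uniform over the permutations of a fixed sign vector. The difference between $z_j$ and an independent copy is distributed as $2\sum\pm(e_i-e_{i'})$, where the sum runs over random disjoint pairs of coordinates and the signs are independent and fair. By Jensen's inequality,
$$\mathbb E\,e^{\langle x,z_j-\bar z_j\mathbf 1\rangle}\le e^{4\|x\|^2}\qquad\text{for all }x\in\mathbb R^n.$$

Let $Z$ have columns $(z_j-\bar z_j\mathbf 1)/\sqrt n$. For unit vectors $x,y$, the Chernoff bound gives $\mathbb P\{x^\top Zy>10\}\le e^{-100n/16}$. A union bound over two $\frac14$-nets of size at most $9^n$ shows that $\|Z\|\le20$ with probability at least $1-e^{-n}$. Since $\hat\Sigma=\beta^2Z\operatorname{diag}(p_j)Z^\top$, on this event
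$$\sigma_j\le400\beta^2p_j=\min\{s_j,r\},\qquad \hat v\le400\beta^2\sum_jp_j^2\le pr=v.$$

**Third problem: $\hat v=0$ and $\Delta\gtrsim\sqrt{\epsilon T_s(\epsilon)}/(\ln n)^{5/2}$.** Choose $d$ to maximize $d\min\{s_d,\epsilon\}$, and put $\gamma=\min\{s_d,\epsilon\}$. Then
$$\frac{T_s(\epsilon)}{1+\ln n}\le d\gamma\le\frac14.$$
If $d<320$, the first problem suffices. Otherwise let $b=\lfloor a/(2\ln n)\rfloor$, let $q$ be the largest power of two not exceeding $\min\{d,n/b\}$, and let $N=\lfloor d/q\rfloor$. Then $d/2\le Nq\le d$ and $160\le bq\le n$. Moreover, either $N=1$ or $bq>n/2$, and in both cases $N\le2b$.

Let $X$ be uniform on a set of $n$ points that contains $[b]\times[q]$. Let $H$ be a $q\times q$ Hadamard matrix. Let $\omega^1,\dots,\omega^N$ be independent arrays of fair signs on $[b]\times[q]$, drawn independently of $S$. We show that the construction succeeds with probability greater than $\frac12$ over $(\omega,S)$, so that it does for some fixed $\omega$.

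The prior is uniform on triples $(i,j,c)$ with $i\in[N]$, $j\in[q]$ and $c\in\{-q,\dots,q\}^b$. The loss of $(i,j,c)$ is $\operatorname{clip}(\frac12+ty)$, where $y$ vanishes outside $[b]\times[q]$ and
$$y(l,x)=c_l\,\omega^i(l,x)H_{jx},\qquad t^2=\frac{c_0\,\gamma nN}{bq\ln^3n}$$
for a small universal constant $c_0$.

Let $O$ be the set of points of $[b]\times[q]$ missed by the sample. The posterior is uniform on the triples $(i,j,c^{ij})$, where
$$c^{ij}_l=\sum_{x:(l,x)\in O}\omega^i(l,x)H_{jx}.$$
Its divergence of every order is $b\ln(2q+1)\le a$. Write $y_{ij}$ for the corresponding functions. Orthogonality of $H$ gives $\frac1q\sum_jy_{ij}=\mathbb 1_O$ for every $i$.

The following three facts hold together with probability at least $0.9-o(1)$.

- $|O|\ge bq/8$. This follows from Chebyshev's inequality, since $|O|$ has mean at least $bq/4$ and variance at most its mean.
- No point is sampled more than $\ln n$ times.
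- $(c_l^{ij})^2\le8q\ln n$ for all $i,j,l$, by Hoeffding's inequality.

*The gap.* We have $t^2y_{ij}^2\le8c_0\gamma nN/(b\ln^2n)$. If $N=1$, then $\gamma nN/b\le a/b\le4\ln n$. If $bq>n/2$, then $\gamma nN/b\le2\gamma Nq\le\frac12$. For small $c_0$, no clipping therefore occurs on the support of the posterior, and $\bar f=\frac12+t\mathbb 1_O$. Hence $\hat v=0$ and
$$\Delta^2=\frac{t^2|O|^2}{n^2}\gtrsim\frac{\gamma Nq\,b}{n\ln^3n}\gtrsim\frac{\epsilon\,T_s(\epsilon)}{\ln^5n}.$$

*The spectrum.* Let $\Gamma_i$ be the matrix $\frac1q\sum_jy_{ij}y_{ij}^\top$, restricted to the sampled points. For fixed $i$, the $y_{ij}$ are orthogonal on the full domain, with squared norms at most $8bq^2\ln n$. Thus $\|\Gamma_i\|\le8bq\ln n$. Given $S$ and the signs on $O$, the $\Gamma_i$ are independent, and their means are diagonal with entries at most $q$.

We use the matrix Chernoff bound (Tropp, 2012). For independent positive semidefinite matrices of dimension at most $n$ and norm at most $L$, it gives $\|\sum_i\Gamma_i\|\lesssim\|\sum_i\mathbb E\Gamma_i\|+L\ln n$ with probability at least $1-1/n$. Here this is $\lesssim Nq+bq\ln^2n\lesssim bq\ln^2n$. Centering does not increase the norm, and repeated sample points increase it by a factor of at most $\ln n$. For small $c_0$ we obtain
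$$\sigma_1\le\frac{t^2\ln n}{nN}\Big\|\sum_i\Gamma_i\Big\|\le\gamma\le s_d.$$
Since $\hat\Sigma$ has rank at most $Nq\le d$, we conclude that $\sigma_j\le s_j$ for all $j$. ∎
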